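# On the price of decisiveness in nondeterministic combinatorial filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondeterministic combinatorial filter may answer a string with several colors. We ask how many states are needed, in the worst case, to output simulate an $n$-state filter by one that never gives more than $k<n$ colors but may remain nondeterministic. For $k=1$ and $n\ge6$, with unrestricted observations and colors, the answer is exactly $2^n-1$, the same as for determinization. For every fixed $k$ it is $\Theta(2^n)$, already with $k+1$ colors and four observations. In general it is polynomial in $n$ if and only if $n-k$ is bounded. Filters that guess once, permute their states and then answer one query behave differently. For them, with $k$ fixed and colors unrestricted, the answer is $2^{(H(1/(4k))+o(1))n}$, where $H$ is binary entropy. On this class a single output costs about $1.7548^n$ states, whereas determinization costs $2^{n-o(n)}$.

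## I. Introduction

A robot that entertains many hypotheses must eventually act on few. Combinatorial filters [3], [4] are finite-state estimators that read observations and report their conclusions as colors. Zhang and Shell [1] extended filter minimization to nondeterministic filters, and showed that these can be superpolynomially smaller than any deterministic substitute. Such a filter, however, answers with a *list*: the colors of all the states it has reached.

In a sequel [2], the same authors argued for *string single-output* filters, which may branch internally but always list one color. They proved that minimization over this class is PSPACE-complete. They also gave a filter whose nondeterministic, single-output and deterministic minimizers have 21, 22 and 23 states.

This paper asks how much of a filter's economy is owed to the length of its lists. Let $D(n,k)$ be the number of states needed, in the worst case, to replace an $n$-state filter by a nondeterministic one that lists at most $k$ colors. We know of no earlier bounds beyond the example above and the power set construction. For $1\le k<n$ we prove

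$$2^{n-k-1}\le D(n,k)\le\min\{2^n-1,\ n^{n-k+1}\}.$$

We also prove that $D(n,1)=2^n-1$ for $n\ge6$, and that $D(n,k)$ is superpolynomial whenever $n-k$ is unbounded. The filter behind the displayed lower bound has only $k+1$ colors, so any smaller substitute must, on some string, list every one of them.

The second part of the paper concerns filters shaped like the separating examples of [1], including its construction from cycles of prime length. For this class, and each fixed $k$, we find the exact exponential growth rate. It is strictly below that of determinization.

## II. The value of a free choice

Output simulation lets the replacement choose which legal colors to keep. The obvious choice is by fixed priority. A tracing must then confirm that every preferred color is absent, which amounts to complementing an automaton.

Other choices can be cheaper. Suppose that $t$ rooms lie on a circle and we must name an occupied one. Naming the first may require confirming that $t-1$ rooms are empty. Suppose instead that we name the room following the longest empty stretch. About $t/2$ empty rooms now suffice, because no other stretch can be longer than half the circle.

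Section VI turns this observation into an exponential saving. A lower bound must therefore defeat every rule for choosing, including rules that depend on the whole history of observations.

## III. Combinatorial filters and their refinement

We use the model of [1].

**Definition 1 (filter).** A *filter* $F$ has a finite set $V$ of states, a set $V_0\subseteq V$ of initial states, transitions labelled by observations from a finite alphabet, and a nonempty set of colors at each state.

A *tracing* of a string is a path labelled by it. For $X\subseteq V$, let $X\cdot s$ be the set of endpoints of tracings of $s$ that begin in $X$, and write $p\cdot s$ for $\{p\}\cdot s$. Put $\mathcal V_F(s)=V_0\cdot s$. The *language* of $F$ is $\mathcal L(F)=\{s:\mathcal V_F(s)\ne\emptyset\}$. The *output* $\mathcal C(F,s)$ is the set of all colors of states in $\mathcal V_F(s)$.

**Definition 2 (output simulating).** A filter $G$ *output simulates* $F$ if $\emptyset\ne\mathcal C(G,s)\subseteq\mathcal C(F,s)$ for every $s\in\mathcal L(F)$.

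**Definition 3 (refinement).** A *$k$-refinement* of $F$ is a filter $G$ that output simulates $F$ and has $|\mathcal C(G,s)|\le k$ for every string $s$.

> **Problem: Filter Refinement**
>
> *Input:* A filter $F$ and an integer $k\ge1$.
>
> *Output:* A $k$-refinement of $F$ with fewest states.

Thus $D(n,k)$ is the largest optimum over filters with at most $n$ states. Our lower bounds use the limit of $k$ colors only on strings of $\mathcal L(F)$.

Discarding surplus colors does no harm, so we assume that each state of a simulating filter has one color. In particular, the power set construction gives $D(n,k)\le2^n-1$.

## IV. Background and preliminaries

We write $[m]=\{1,\dots,m\}$. Relations and permutations compose from left to right, and $\Gamma_x$ is the stabilizer of $x$ in a group $\Gamma$. Two results on permutation groups will be needed.

**Lemma 4 ([5, Thm. 5.2A]).** Let $m\ge10$ and $1\le r\le m/2$. Suppose a subgroup of $\mathrm{Alt}(m)$ has index less than both $\binom mr$ and $\frac12\binom m{\lfloor m/2\rfloor}$. Then, for some $\Delta\subseteq[m]$ with $|\Delta|<r$, it maps $\Delta$ to itself and contains $\mathrm{Alt}([m]\setminus\Delta)$.

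**Lemma 5 (Babai [6, Thm. 1.3.1(a)]).** Let $\Lambda$ be a transitive permutation group on a finite set $O$, and let $\varphi:\Lambda\to\mathrm{Alt}(t)$ be a surjective homomorphism. If $t>\max\{8,\,2+\log_2|O|\}$, then $\varphi(\Lambda_x)\ne\mathrm{Alt}(t)$ for some $x\in O$.

Lemma 5 rests on the classification of finite simple groups. We use it only in Section VI.

The next lemma finds a group action inside an arbitrary filter, by a standard argument from finite semigroup theory.

**Lemma 6.** Let $G$ have $N$ states. Assign permutations generating $\mathrm{Sym}(m)$ to some of its observations, so that each string over these observations has a permutation. Then there exist

- a finite group $\Gamma$ and a surjective homomorphism $\pi:\Gamma\to\mathrm{Alt}(m)$,
- for each $\gamma\in\Gamma$, a string $w_\gamma$ whose permutation is $\pi(\gamma)$, and
- an action of $\Gamma$ on a set $\Omega$ with $|\Omega|\le N$,

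such that whenever $q\in p\cdot w_\gamma$ in $G$, some $x\in\Omega$ satisfies

$$x\delta=x\gamma\ \Longrightarrow\ q\in p\cdot w_\delta\qquad\text{for all }\delta\in\Gamma.\tag{1}$$

*Proof.* For each string with an even permutation, pair the relation it induces on the states of $G$ with that permutation. These pairs form a finite monoid $M$. Let $e=(E,\mathrm{id})$ be an idempotent in its minimal ideal. Then $\Gamma=eMe$ is a group with identity $e$, and the second coordinate maps it onto $\mathrm{Alt}(m)$. Write $\gamma=(R_\gamma,\pi(\gamma))$ and choose $w_\gamma$ representing $\gamma$.

Let $\Omega$ consist of the sets $zE$ with $(z,z)\in E$. For such a state $z$, the identity $E=R_\gamma R_{\gamma^{-1}}$ gives a state $z'$ with $(z,z')\in R_\gamma$ and $(z',z)\in R_{\gamma^{-1}}$. Then $(z',z')\in E$, and

$$z'E\subseteq zR_\gamma\subseteq z'R_{\gamma^{-1}}R_\gamma=z'E.$$

So $(zE)R_\gamma=z'E$, and $x\mapsto xR_\gamma$ is an action on $\Omega$.

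Now let $(p,q)\in R_\gamma=E^NR_\gamma$. Some state $z$ repeats along the $N$ steps of $E$. Hence $(p,z),(z,z)\in E$ and $q\in zR_\gamma$. Take $x=zE$. If $x\delta=x\gamma$, then $q\in zR_\delta$, so $(p,q)\in ER_\delta=R_\delta$. ∎

## V. Size of filter refinements

### A. The cost of removing one color

A small filter cannot reliably confirm that a hypothesis has been eliminated. We will produce a tracing that wrongly behaves as if only one hypothesis remained, and then make that mistake permanent. Repeating this for each hypothesis fills the list.

**Definition 7 (masked).** In a filter $G$, a string $u$ is *masked* by a set of strings $\mathcal A$ if, whenever $q\in p\cdot u$, there is some $u'\in\mathcal A$ with $q\in p\cdot u'$.

If $\mathcal A$ is closed under concatenation, then so is the set of strings it masks. Permanence comes from an extremal choice, in the manner of Sipser's generic strings [7].

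**Lemma 8.** Let $\mathcal A$ contain the empty string and be closed under concatenation. Let $X$ be a set of states with $X\cdot y\ne\emptyset$ for all $y\in\mathcal A$. Then there are $p\in X$ and $y_0\in\mathcal A$ such that $p\cdot y_0y\neq\emptyset$ for all $y\in\mathcal A$.

*Proof.* For $y\in\mathcal A$, the set $X_y=\{p\in X:p\cdot y\ne\emptyset\}$ is nonempty, and $X_{yy'}\subseteq X_y$. Choose $y_0$ minimizing $|X_{y_0}|$, and take any $p\in X_{y_0}$. ∎

**Construction 9.** For $1\le k<n$, the filter $F_{n,k}$ has states $0,\dots,n-1$. The states $0,\dots,k$ are initial and are called *tracks*. Track $i$ has color $i$. The remaining states form a set $Q$ and have color $0$. There are four observations:

- two act as permutations that generate the symmetric group on the states;
- one loops at every state and also leads from $0$ to $1$;
- one loops at every state except $0$, where it has no transition.

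Conjugating the last two by permutations gives strings that *copy* any state to any other, or *delete* any state, and change nothing else.

Let $\mathcal A$ be the set of strings $u$ such that, in $F_{n,k}$, we have $i\cdot u=\{i\}$ for every track $i$. A *kill string* for track $j$ has $j\cdot u=\emptyset$, and $i\cdot u=\{i\}$ for the other tracks.

**Lemma 10.** Suppose $G$ output simulates $F_{n,k}$, and every track has a kill string masked by $\mathcal A$ in $G$. Then $G$ outputs all $k+1$ colors on some string of $\mathcal A$.

*Proof.* Let $u_j$ be the concatenation of the kill strings for all tracks other than $j$. It is masked by $\mathcal A$. Starting from the empty string $s_0$, we construct $s_{j+1}\in s_j\mathcal A$ for $j=0,\dots,k$ so that

$$j\in\mathcal C(G,s_{j+1}y)\qquad\text{for all }y\in\mathcal A.$$

Then $s_{k+1}$ has every color.

Given $s_j$, put $X=\mathcal V_G(s_ju_j)$. For $y\in\mathcal A$, the string $s_ju_jy$ reaches exactly track $j$ in $F_{n,k}$. So $X\cdot y$ is nonempty and all its states have color $j$.

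Take $p$ and $y_0$ from Lemma 8. By masking, $p\in\mathcal V_G(s_ju')$ for some $u'\in\mathcal A$. Set $s_{j+1}=s_ju'y_0$. For each $y\in\mathcal A$, the string $s_{j+1}y$ reaches the nonempty set $p\cdot y_0y$, whose states have color $j$. ∎

We supply masked kill strings in two ways. The first adapts the cut-and-paste argument for complementing automata [8].

**Lemma 11.** If $G$ has fewer than $2^{n-k-1}$ states, every track has a kill string masked by $\mathcal A$.

*Proof.* We may assume $Q\neq\emptyset$. Fix a track $j$. List the $M=2^{n-k-1}$ subsets of $Q$ by nonincreasing size, as $S_1=Q,\dots,S_M=\emptyset$. Let $b_0$ copy $j$ to all of $Q$ and then delete $j$. For $1\le i\le M$, the string $b_i$ does the following.

1. It copies every state of $Q\setminus S_i$ to $j$.
2. If $i<M$, it copies one fixed state of $S_i$ to the rest of $Q$ and then deletes $Q\setminus S_{i+1}$. If $i=M$, it deletes $Q$.

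Starting from $j$, the set reached just before $b_i$ is $S_i$, for each $i\geq1$. Thus $b_0b_1\cdots b_M$ is a kill string.

Any tracing of it in $G$ occupies the same state just before $b_i$ and just before $b_{i'}$, for some $1\le i<i'\le M$. Cut out $b_i\cdots b_{i'-1}$. In $F_{n,k}$, the string $b_{i'}$ is now applied to $S_i\not\subseteq S_{i'}$, so it restores $j$. Track $j$ is not deleted again, and $b_M$ clears $Q$. The shortened string therefore lies in $\mathcal A$. ∎

**Lemma 12.** Let $n\ge10$ and $h=\lfloor(n-k)/2\rfloor\ge2$. If $G$ has fewer than $\frac12\binom nh$ states, every track has a kill string masked by $\mathcal A$.

*Proof.* Fix a track $j$, and disjoint $h$-element sets $S,T\subseteq Q\cup\{j\}$ with $j\in S$. Let $u$ copy $j$ to the rest of $S$. Let $v$ delete $S$, copy every state of $T$ to $j$, and delete $Q$. Apply Lemma 6 to the two permutation observations, and let $e$ be the identity of $\Gamma$. Then $uw_ev$ is a kill string.

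Given a tracing of it in $G$, take $x$ satisfying (1) for the part that reads $w_e$. The index of $\pi(\Gamma_x)$ is at most $|\Omega|$. By Lemma 4, this subgroup contains all even permutations of the complement of a set $\Delta$ with $|\Delta|<h$.

The set $(S\cup T)\setminus\Delta$ has at least three points and meets both $S$ and $T$. So for some $\delta\in\Gamma_x$, the permutation $\pi(\delta)$ is a 3-cycle within $S\cup T$ that sends a point of $S$ into $T$. Then $uw_\delta v\in\mathcal A$, and by (1) it connects the endpoints of the tracing. ∎

**Theorem 13.** Let $1\le k<n$. Every $k$-refinement of $F_{n,k}$ has at least $2^{n-k-1}$ states. If $n\ge10$ and $n-k\ge4$, it also has at least $\frac12\binom n{\lfloor(n-k)/2\rfloor}$ states. In particular, $D(n,k)=\Theta(2^n)$ for fixed $k$, and $D(n,k)=2^{n-o(n)}$ for $k=o(n)$.

*Proof.* Apply Lemma 10 with Lemma 11 or Lemma 12. The power set construction gives the upper bounds. ∎

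### B. Can a single-output filter save even one state?

For $k=1$, Theorem 13 leaves a factor of four. Allowing more observations and colors closes it.

**Theorem 14.** $D(n,1)=2^n-1$ for all $n\ge6$.

*Proof.* Let $U$ have states $[n]$, all initial, with state $i$ colored $i$. Give it one observation for every binary relation on $[n]$. Suppose $G$ is a 1-refinement with fewer than $M=2^n-1$ states. For $s\in\mathcal L(U)$, write $f(s)$ for the color that $G$ outputs.

*Step 1: $G$ acquires a permanent preference.* List the nonempty subsets of $[n]$ by nonincreasing size, as $S_1=[n],\dots,S_M$, and put $S_{M+1}=\{1\}$. Let observation $a_i$ lead from each state of $S_i$ to all of $S_{i+1}$, and from each other state to all of $[n]$. The string $u=a_1\cdots a_M$ has $[n]\cdot u=\{1\}$.

A tracing of $u$ in $G$ occupies the same state before some $a_i$ and some later $a_{i'}$. After cutting out $a_i\cdots a_{i'-1}$, the observation $a_{i'}$ is applied to $S_i\not\subseteq S_{i'}$ and yields $[n]$. Later observations preserve $[n]$. Hence $u$ is masked by $\{u':[n]\cdot u'=[n]\}$.

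Apply Lemma 8 to $X=\mathcal V_G(u)$ and to

$$\mathcal B=\{y:\ 1\cdot y=\{1\}\text{ and }[n]\cdot y=[n]\},$$

obtaining $p$ and $y_0$. Choose $u'$ with $[n]\cdot u'=[n]$ and $p\in\mathcal V_G(u')$. Put $s=u'y_0$, so that $[n]\cdot s=[n]$. We claim that, for every string $z$,

$$1\cdot z\ne\emptyset\ \Longrightarrow\ f(sz)\in1\cdot z.\tag{2}$$

This is immediate if $1\cdot z=[n]\cdot z$. Otherwise, let observation $a$ send the states of $1\cdot z$ to $1$ and all other states to $[n]$. Then $za\in\mathcal B$, so $p\cdot y_0z$ is nonempty. Its states are reached both by $sz$ and by $uy_0z$. The latter string permits only colors in $1\cdot z$, which proves (2).

*Step 2: the preference needs more than $2^n$ states.* Take disjoint $A,B\subseteq[n]$ of sizes $\lfloor n/3\rfloor$ and $\lfloor(n+1)/3\rfloor$, and put $t=|A|+|B|$. Let observation $x_{AB}$ lead from $1$ to all of $A$, and from every other state to all of $B$. Let $d_v$ delete $v$. Define

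$$v_i=f(s\,x_{AB}\,d_{v_1}\cdots d_{v_{i-1}})\qquad(1\le i\le t).$$

This sequence enumerates $A\cup B$, and by (2) it lists $A$ first. It therefore determines $(A,B)$.

Fix a tracing of $s\,x_{AB}\,d_{v_1}\cdots d_{v_{t-1}}$ from an initial state of $G$, and let $q_{AB}$ be its state after $x_{AB}$. From there on, the tracing shows the colors $v_1,\dots,v_t$. If $q_{AB}=q_{A'B'}$, the same continuation can follow $s\,x_{A'B'}$. Since $G$ outputs one color, induction on $i$ shows that both pairs have the same sequence. Thus $(A,B)=(A',B')$.

Consequently $G$ has at least

$$\frac{n!}{\lfloor n/3\rfloor!\,\lfloor(n+1)/3\rfloor!\,\lfloor(n+2)/3\rfloor!}$$

states. At $n=6$ this is $90>2^6$. Passing from $n$ to $n+1$ multiplies it by $(n+1)/(\lfloor n/3\rfloor+1)\ge2$. This contradicts the size of $G$. ∎

A deterministic simulator is a 1-refinement. So for $n\ge6$, the worst-case size of a deterministic minimizer, shown to be superpolynomial in [1], is also exactly $2^n-1$.

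### C. Lists that are almost complete

**Theorem 15.** $D(n,k)\le n^{n-k+1}$ for $1\le k<n$.

*Proof.* Let $F$ have at most $n$ states, fix an order on them, and put $d=n-k$. We keep a priority list of states, as regular-expression matchers do [9], but truncate it and add one guessed state.

For a sequence $L$ of states and an observation $y$, form $L*y$ by listing the $y$-successors of the first entry in order, then those of the second, and so on. Keep only first occurrences.

A state of $G$ is a pair $(L,p)$, where $L$ is a sequence of between $1$ and $d$ distinct states of $F$, and $p$ is a state of $F$. We also regard $(L,p)$ as a sequence. There are at most $n^{d+1}$ such pairs.

- Initially, $L$ is $V_0$ truncated to $d$ entries, and $p$ is any member of $V_0$.
- On $y$, the new list is $(L,p)*y$ truncated to $d$ entries, and the new guess is any $y$-successor of $p$.
- The color is a fixed color of the first entry of $L$.

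The guesses follow arbitrary tracings of $F$, and every listed state is reached in $F$. So $G$ has the same language as $F$ and output simulates it.

Fix $s=y_1\cdots y_t$ in this language. Call a state $v$ *viable at time $i$* if $v\cdot y_{i+1}\cdots y_t\ne\emptyset$. Call time $i$ *narrow* if at least $d$ states are not viable then. At a narrow time, at most $k$ states are viable. Time $t$ is not narrow. These notions depend on $s$ but not on any tracing.

Consider a tracing $(L_i,p_i)_{0\le i\le t}$ of $s$ from an initial state. Since $p_i$ is viable, the sequence $(L_i,p_i)$ has a first viable entry $h_i$. A state that is not viable has no viable successor. Hence the first viable entry of $(L_i,p_i)*y_{i+1}$ is the first viable successor of $h_i$.

Truncation removes that entry only if $d$ non-viable states precede it. So, unless time $i+1$ is narrow, $h_{i+1}$ is determined by $h_i$ and $s$. Likewise, unless time $0$ is narrow, $h_0$ is determined by $s$.

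The final color is determined by $h_t$. If no time is narrow, all tracings have the same $h_t$. Otherwise $h_t$ is determined by $h_i$ at the last narrow time $i$, and there are at most $k$ possibilities. ∎

**Corollary 16.** For $1\le k(n)<n$, the function $D(n,k(n))$ is polynomially bounded if and only if $n-k(n)$ is bounded.

*Proof.* Use Theorem 15 in one direction and the binomial bound of Theorem 13 in the other. ∎

## VI. Filters that guess, permute and answer

**Definition 17 (permutation filter).** The states of a *permutation filter* are a single initial state, a *core* $Q$, and *leaves*. Transitions from the initial state lead into $Q$, and leaves have no outgoing transitions. Each observation is either a *move*, which acts on $Q$ as a permutation, or a *query*, which leads from $Q$ only to leaves. Colors are arbitrary.

Both filters of [1, Fig. 3] have this form, as does the prime-cycle family of [1, Fig. 5]. Let $D_{\rm perm}(n,k)$ be the analogue of $D(n,k)$ for permutation filters as inputs. The refinement may be any filter.

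### A. Building a small refinement

We first make the rule of Section II precise.

**Lemma 18.** Let $R$ be a set of size at most $t$. Each nonempty $I\subseteq R$ can be assigned an element $\mathrm{sel}(I)$ and sets $P(I),Z(I)\subseteq R$ such that:

1. $\mathrm{sel}(I)\in P(I)\subseteq I\subseteq R\setminus Z(I)$;
2. $|P(I)|=O(\sqrt t)$ and $|Z(I)|\le t/2+O(\sqrt t)$;
3. $P(I)\subseteq J\subseteq R\setminus Z(I)$ implies $\mathrm{sel}(J)=\mathrm{sel}(I)$.

*Proof.* Choose an odd number $b=2q+1$ with $\sqrt t\le b\le\sqrt t+2$. Split $R$ into $b$ ordered blocks, possibly empty, of size at most $\lceil t/b\rceil$, and arrange them on a circle.

A block is *occupied* if it meets $I$. The *lead* of an occupied block is the number of unoccupied blocks immediately before it, capped at $q$. The *winner* is the occupied block of greatest lead, with ties broken by index.

Let $P(I)$ contain the first member of $I$ in each occupied block, and let $\mathrm{sel}(I)$ be the one in the winner. Let $Z(I)$ consist of the blocks counted in the winner's lead, together with the winner's elements before $\mathrm{sel}(I)$. Then $|P(I)|\le b$ and $|Z(I)|\le(q+1)\lceil t/b\rceil$, giving properties 1 and 2.

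For $J$ as in property 3, the winner for $I$ keeps its lead and its first member. If that lead is $q$, it still wins, because two blocks of lead $q$ would require $2q+2>b$ blocks. If the lead is less than $q$, no lead for $I$ was capped. Previously occupied blocks cannot gain lead. A newly occupied block lies inside an old gap, so its lead is strictly less than the winner's. Again the winner is unchanged. ∎

Call each triple $(\mathrm{sel}(I),P(I),Z(I))$ a *ticket* of $R$.

**Lemma 19.** For fixed $k$, $D_{\rm perm}(n,k)\le2^{(H(1/(4k))+o(1))n}$.

*Proof.* Let the core have $m\le n$ states. For every subset of the core of size at most $\lceil m/2\rceil$, fix a partition into at most $k$ *groups* of size at most $t=\lceil m/(2k)\rceil$. Fix the rule of Lemma 18 on each group.

The refinement keeps the initial state and the leaves, each with one of its colors. Its other states are tuples $(\text{mode},q,v,P,Z)$. Here $q$ and $v$ are core states, and $P,Z$ are subsets of the core within the size bounds of Lemma 18. A move acts on $q,v,P,Z$ through its permutation. The color of a tuple is a fixed color of $q$.

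Suppose the first observation reaches a nonempty set $S$. Then $q$ starts at the first member of $S$. The triple $(v,P,Z)$ is guessed, and is later tested against the set $T$ of core states on which the query has a transition.

| Mode | Used when | Initial guess | Test of the current triple |
|---|---|---|---|
| 1 | $\lvert S\rvert\le m/2$ | a ticket of a group of $S$ | $P\subseteq T$ and $Z\cap T=\emptyset$ |
| 2 | $\lvert S\rvert>m/2$ | a ticket of a group of the first $\lceil m/2\rceil$ members of $S$ | as in mode 1, and $\lvert T\rvert>m/2$ |
| 3 | $\lvert S\rvert>m/2$ | any triple with $v\in P\subseteq S$ and $Z\cap S=\emptyset$ | $\lvert T\rvert\le m/2$, and the triple is a ticket of a group of $T$ |

If the test succeeds, the query leads to the first leaf that it reaches from $v$ in the input filter.

Before the query there is at least one tracing, and all tracings show the same legal color. At the query, the sizes of $S$ and $T$ leave only one mode. Let $g$ be the product of the moves. For a group $R$, put $J=R\cap Tg^{-1}$ in modes 1 and 2, and $J=R\cap Sg$ in mode 3.

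A ticket $(v,P,Z)$ of $R$ yields a successful tracing exactly when $P\subseteq J\subseteq R\setminus Z$. By Lemma 18, each group with $J\ne\emptyset$ contributes exactly one leaf, which is legal, and the other groups contribute none. So at most $k$ colors appear. If $Sg\cap T\ne\emptyset$, some $J$ is nonempty. In mode 2 this holds because $\lceil m/2\rceil+|T|>m$.

Finally, $|P|=O(\sqrt n)$ and $|Z|\le n/(4k)+O(\sqrt n)$, which gives the stated number of tuples. ∎

### B. No other rule does better

A small filter can follow only a small set of core states through arbitrary permutations. Such sets are known as supports in the study of symmetric circuits [10]. Our filter need not be symmetric, however, and may record other facts about the string. The next lemma provides strings that leave this extra memory untouched as well. Small actions of alternating groups have also been used to bound the cost of complementing two-way automata [11], [12], and [12] likewise fixes all unaffected points at once.

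**Lemma 20.** Let a finite group $\Gamma$ act on $\Omega$, and let $\pi:\Gamma\to\mathrm{Alt}(m)$ be a surjective homomorphism. Suppose $m\ge12$, $1\le r+1\le m/4$ and $|\Omega|<\binom m{r+1}$. Then there are sets $\Delta(x)\subseteq[m]$ of size at most $r$, for $x\in\Omega$, such that:

1. $\Delta(x\gamma)=\Delta(x)\pi(\gamma)$ for all $\gamma\in\Gamma$;
2. every product $\sigma$ of two disjoint transpositions has a preimage $\hat\sigma\in\Gamma$ that fixes all $x$ for which $\Delta(x)$ avoids the four points moved by $\sigma$.

*Proof.* Under these hypotheses, $\binom m{r+1}$ is at most $\frac12\binom m{\lfloor m/2\rfloor}$ and at most $2^{m-2}$. For one point $x$ in each orbit, apply Lemma 4 to $\pi(\Gamma_x)$ to obtain $\Delta(x)$. Extend the assignment by property 1. This is well defined because $\pi(\Gamma_x)$ preserves $\Delta(x)$.

Fix $x$ and write $\Delta=\Delta(x)$. Put

$$K=\ker\pi,\qquad O=xK,\qquad\Lambda=\pi^{-1}(\mathrm{Alt}([m]\setminus\Delta)).$$

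Since $K\le\Lambda\le\Gamma_xK$, the group $\Lambda$ acts transitively on $O$. As $K$ is already transitive, every point stabilizer of this action maps onto $\mathrm{Alt}([m]\setminus\Delta)$. Moreover,

$$|O|=\frac{|x\Gamma|}{[\mathrm{Alt}(m):\pi(\Gamma_x)]}\le\frac{|\Omega|}{\binom m{|\Delta|}}<2^{m-|\Delta|-2},$$

and $m-|\Delta|>8$.

Let $L_x$ be the kernel of the action of $\Lambda$ on $O$. If $\pi(L_x)$ were trivial, $\pi$ would induce a map on $\Lambda/L_x$ contradicting Lemma 5. By simplicity of the alternating group, $\pi(L_x)=\mathrm{Alt}([m]\setminus\Delta)$.

Now let $X$ be the set of four points moved by $\sigma$. Put $\Theta=\pi^{-1}(\mathrm{Alt}(X))$, and let $W$ be the Klein four-group in $\mathrm{Alt}(X)$. If $\Delta(x)$ avoids $X$, then $L_x\cap\Theta$ is normal in $\Theta$ and maps onto $\mathrm{Alt}(X)$.

Suppose $A$ is normal in $\Theta$ and $\pi(A)\supseteq W$. Then $A\cap L_x$ has the same two properties, since

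$$\pi(A\cap L_x)\supseteq\pi([A,\,L_x\cap\Theta])\supseteq[W,\mathrm{Alt}(X)]=W.$$

Start from $A=\Theta$ and intersect with all these groups $L_x$ in turn. The resulting group contains a preimage of $\sigma\in W$. ∎

**Construction 21.** Let $m=2h$, and split the core $[m]$ into sets $S$ and $T$ of size $h$. An observation $\mathsf{go}$ leads from the initial state to all of $S$. Two moves generate $\mathrm{Sym}(m)$. There are $\lceil h/\ell\rceil\geq2$ leaves, with distinct colors, and all other states are white. A query $\mathsf{ask}$ leads from each state of $T$ to one leaf, with at most $\ell$ states per leaf. A query $\mathsf{peek}$ leads from core states $1$ and $2$ to two different leaves. There are no other transitions.

**Lemma 22.** Suppose $\ell\ge2$, $h\ge2k+4$, and the integer $r\ge0$ satisfies $k(2r+\ell)<h$. Then every $k$-refinement of this filter has at least $\binom m{r+1}$ states.

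*Proof.* Let $G$ output simulate the filter with fewer states. The hypotheses give $m\ge12$ and $r+1\le m/4$, so Lemmas 6 and 20 apply. Fix one preimage $\hat\sigma$ for each $\sigma$ as in Lemma 20, and write $s_\gamma=\mathsf{go}\,w_\gamma\,\mathsf{ask}$. We will find $k+1$ tracings of different colors and transfer them to one string.

*Step 1: strings with a forced answer.* Let $\Gamma^*$ consist of those $\gamma$ for which $\pi(\gamma)$ sends exactly one point $a(\gamma)$ of $S$ into $T$. Exactly one point $b(\gamma)$ of $T$ is then sent into $S$. The only legal color on $s_\gamma$ is that of the leaf attached to $a(\gamma)\pi(\gamma)$. Call it $\chi(\gamma)$.

Fix a tracing of $s_\gamma$ from an initial state of $G$. By (1), there is $x_\gamma\in\Omega$ such that

$$x_\gamma\delta=x_\gamma\gamma\ \Longrightarrow\ \chi(\gamma)\in\mathcal C(G,s_\delta).\tag{3}$$

Consider the triples $(\gamma,a,b)$ with $\gamma\in\Gamma^*$, $a\in S\setminus\{a(\gamma)\}$ and $b\in T\setminus\{b(\gamma)\}$. For such a triple, put

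$$\sigma=(a(\gamma)\ b(\gamma))(a\ b),\qquad\gamma'=\hat\sigma\gamma.$$

Then $\gamma'\in\Gamma^*$, with $a(\gamma')=a$ and $b(\gamma')=b$. The map $(\gamma,a,b)\mapsto(\gamma',a(\gamma),b(\gamma))$ permutes the triples, because the image determines $\sigma$ and hence $\gamma$.

For a uniformly random triple, $\Delta(x_\gamma)$ meets $\{a,b\}$ with probability at most $r/(h-1)$. The same bound therefore holds for the event that $\Delta(x_{\gamma'})$ meets $\{a(\gamma),b(\gamma)\}$.

*Step 2: tracings that ignore one another.* Choose $\gamma_0\in\Gamma^*$ uniformly, and put $a_0=a(\gamma_0)$ and $b_0=b(\gamma_0)$. Independently enumerate the rest of $S$ and the rest of $T$ in uniformly random order, as $a_1,\dots,a_{h-1}$ and $b_1,\dots,b_{h-1}$. For $i\ge1$ put

$$\sigma_i=(a_0\ b_0)(a_i\ b_i),\qquad\gamma_i=\hat\sigma_i\gamma_0.$$

For $i\ge0$ write $B_i=\{a_i,b_i\}$, $x_i=x_{\gamma_i}$ and $\Delta_i=\Delta(x_i)$.

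By Step 1, the expected number of $i\ge1$ for which $\Delta_i$ meets $B_0$ is at most $r$. Fix an outcome with at most $r$ such indices. The colors $\chi(\gamma_i)$ come from the distinct states $a_0\pi(\gamma_0)$ and $b_i\pi(\gamma_0)$, $i\ge1$. So each color belongs to at most $\ell$ indices.

Form a graph on $\{0,\dots,h-1\}$. Join distinct $i$ and $j$ if $\Delta_i$ meets $B_j$, if $\Delta_j$ meets $B_i$, or if $\chi(\gamma_i)=\chi(\gamma_j)$. Vertex $0$ has degree at most $2r+\ell-1$. Since each $\Delta_i$ meets at most $r$ pairs, every induced subgraph has average degree at most $2r+\ell-1$.

Delete $0$ and its neighbors. By Turán's theorem, what remains has an independent set of size at least

$$\frac{h-(2r+\ell)}{2r+\ell}>k-1.$$

After renumbering, $\{0,1,\dots,k\}$ is independent.

*Step 3: a common string.* The sets $\Delta_i\cup B_i$ for $0\le i\le k$ cover at most $(k+1)(r+2)\le m-2$ points. Choose $B=\{a^*,b^*\}$ outside them. Put

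$$\eta=(a_0\ a^*)(b_0\ b^*),\qquad\theta_i=\hat\eta^{-1}\hat\sigma_i\hat\eta\quad(1\le i\le k).$$

Then $\pi(\theta_i)=(a^*\ b^*)(a_i\ b_i)$. Lemma 20 gives two facts.

- *If $\Delta(x)$ avoids $B\cup B_i$, then $\theta_i$ fixes $x$.* Indeed, $\Delta(x\hat\eta^{-1})$ then avoids $B_0\cup B_i$, so $\hat\sigma_i$ fixes $x\hat\eta^{-1}$.
- *We have $x_i\theta_i=x_i\hat\sigma_i$.* Indeed, both $\Delta(x_i)$ and $\Delta(x_i\hat\sigma_i)$ lie in $\Delta_i\cup B_i$, which avoids $B_0\cup B$. So $\hat\eta$ fixes both points.

By independence and the first fact, every $\theta_j$ fixes $x_0$. It also fixes both $x_i$ and $x_i\hat\sigma_i$ when $1\le i\le k$ and $i\ne j$. Therefore $\delta=\theta_1\cdots\theta_k\gamma_0$ satisfies

$$x_i\delta=x_i\gamma_i\qquad(0\le i\le k).$$

By (3), $G$ outputs $k+1$ distinct colors on $s_\delta$. This string belongs to the input filter's language, since $a_0\pi(\delta)=a_0\pi(\gamma_0)\in T$. So $G$ is not a $k$-refinement. ∎

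**Theorem 23.** For every fixed $k\ge1$,

$$D_{\rm perm}(n,k)=2^{(H(1/(4k))+o(1))n}.$$

The lower bound holds for permutation filters with five observations and $O(\sqrt n)$ colors. Deterministic simulators of the same filters need $2^{n-o(n)}$ states.

*Proof.* Lemma 19 gives the upper bound. For the lower bound, let $n$ be large and take $\ell=\lceil\sqrt n\rceil$. Choose the largest $h$ for which Construction 21 has at most $n$ states, and the largest $r$ allowed by Lemma 22. Then $m=n-O(\sqrt n)$ and $r=n/(4k)-O(\sqrt n)$, so $\binom m{r+1}$ has the required growth.

For the last claim, every $h$-element subset of the core is reached by some string. Given two different such sets, choose moves that take a point lying only in the first to state $1$, and a point lying only in the second to state $2$. Then $\mathsf{peek}$ forces different colors. A deterministic simulator thus needs at least $\binom mh=2^{n-o(n)}$ states. ∎

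For $k=1$ the base of the exponential is $4/3^{3/4}\approx1.7548$, and for $k=2$ it is about $1.4576$. It tends to $1$ as $k$ grows. For general filters, by Theorem 13, it is $2$ for every fixed $k$.

## VII. A comparison between automata conversion and filter refinement

Exponential costs are familiar for complementing a nondeterministic automaton [8], for making it unambiguous [13], and for making a single-valued transducer unambiguous [14]. In each of those problems, the behavior of the result is prescribed. A refinement chooses its own behavior, and Theorem 23 shows that the exponent can then fall below that of determinization.

Closer in spirit are uniformization of transducers, where constructions in the style of Schützenberger give exponential upper bounds [15], and the reduction of the number of outputs of nondeterministic polynomial-time functions [16]. In those models, a run produces an output only if it accepts.

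In a filter, every surviving tracing contributes to the output at every step. Lemma 10 depends on this: a mistaken tracing that must stay alive also stays on the list. A permutation filter eliminates hypotheses only at its final observation, so that argument cannot be repeated, and a genuine trade-off between size and list length appears.

## VIII. Conclusion

In the worst case, cutting a filter's lists to any fixed length costs as much as determinizing it, up to a constant factor. For filters that guess once, permute and answer, the cost is exponentially smaller, and we have determined its growth rate for each fixed list length.

Two gaps remain. For $k=\alpha n$ with $0<\alpha<1$, our bounds place $\frac1n\log_2D(n,k)$ only between $H((1-\alpha)/2)-o(1)$ and $1$. For $k=1$ with just two colors, the worst case lies between $2^{n-2}$ and $2^n-1$, and we do not know its exact value.

## References

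[1] Y. Zhang and D. A. Shell, "On nondeterminism in combinatorial filters," arXiv:2107.07111, 2021.

[2] Y. Zhang and D. A. Shell, "Nondeterminism subject to output commitment in combinatorial filters," arXiv:2204.00184, 2022.

[3] B. Tovar, F. Cohen, L. Bobadilla, J. Czarnowski, and S. M. LaValle, "Combinatorial filters: Sensor beams, obstacles, and possible paths," *ACM Trans. Sensor Networks*, 2014.

[4] J. M. O'Kane and D. A. Shell, "Concise planning and filtering: Hardness and algorithms," *IEEE Trans. Automation Science and Engineering*, 2017.

[5] J. D. Dixon and B. Mortimer, *Permutation Groups*. Springer, 1996.

[6] L. Babai, "Graph isomorphism in quasipolynomial time," arXiv:1512.03547, version of January 19, 2016.

[7] M. Sipser, "Lower bounds on the size of sweeping automata," *J. Computer and System Sciences*, 1980.

[8] W. J. Sakoda and M. Sipser, "Nondeterminism and the size of two way finite automata," in *Proc. STOC*, 1978.

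[9] R. Cox, "Regular expression matching: The virtual machine approach," online article, 2009.

[10] M. Anderson and A. Dawar, "On symmetric circuits and fixed-point logics," *Theory of Computing Systems*, 2017.

[11] S. Arif, "A factor-two lower bound for complementing two-way deterministic finite automata," arXiv:2610.18897, 2026.

[12] "The exact state complexity of complementing two-way deterministic finite automata," arXiv:2612.39593, 2026.

[13] H. Leung, "Separating exponentially ambiguous finite automata from polynomially ambiguous finite automata," *SIAM J. Computing*, 1998.

[14] A. Weber and R. Klemm, "Economy of description for single-valued transducers," in *Proc. STACS*, 1994.

[15] D. Chistikov and R. Majumdar, "A uniformization theorem for nested word to word transductions," Tech. Rep. MPI-SWS-2013-002, 2013.

[16] A. V. Naik, J. D. Rogers, J. S. Royer, and A. L. Selman, "A hierarchy based on output multiplicity," *Theoretical Computer Science*, 1998.
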